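# Risk-sensitive Bandits: Hardness of Arm Mixtures and the Optimal Regret of Polynomial-time Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

When a bandit policy is scored by a distortion riskmetric, it may have to mix arms. Existing bandit algorithms for general distortions search a grid whose size is exponential in the number of arms $K$. This paper determines the regret floor of policies that run in time polynomial in $K$ and the horizon $T$. We associate a *capacity* with every Hölder distortion function and design a polynomial-time policy whose regret is a statistical term plus the inverse of this capacity at $\log T$. Under a standard hypothesis on finding cliques, the second term is unavoidable unless the distortion is piecewise convex or piecewise concave. The bounds match up to a factor logarithmic in the regret itself, and up to constants when the distortion has finitely many inflections. For the Tversky–Kahneman weighting and $K=T^{\theta}$ arms, $0<\theta<1$, the optimal polynomial-time regret is $\Theta(1/\log^2T)$, whereas unlimited computation gives $T^{-\Omega(1)}$. Under the gap exponential time hypothesis, $O(\log T)$ arms already produce this separation.

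## 1 MOTIVATION & OVERVIEW

In a $K$-armed bandit scored by the mean, the difficulty is entirely statistical: once the arm distributions are known, one compares $K$ numbers. This changes when the score depends on the whole reward distribution. Consider a *distortion function* $h:[0,1]\to[0,1]$ with $h(0)=0$ and a cumulative distribution function $F$ on $[0,1]$. The *distortion riskmetric* (DR) of $F$ (Wang et al., 2020) is
$$U_h(F)=\int_0^1 h\big(1-F(x)\big)\,dx .$$
Tatlı et al. (2025a) observed that a mixture of arms can have a larger DR than every single arm. The learner therefore faces an optimization problem over a simplex, whose nature depends on the shape of $h$.

- **Convex distortions.** A single arm is optimal (Tatlı et al., 2025b).
- **Concave distortions.** These include Gini deviation and mean-median deviation. The optimal mixture solves a concave program.
- **Other distortions.** These include robust measures of location and the inverse-S probability weights of Tversky and Kahneman (1992). The objective can have many local maxima.

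**Risk-sensitive bandits.** Most work competes with the best single arm (Gopalan et al., 2017; Cassel et al., 2018). Concave objectives of the sampling proportions can be handled by convex optimization (Agrawal and Devanur, 2014; Berthet and Perchet, 2017; Carrasco and Cholaquidis, 2026). Tatlı et al. (2025a,b) treat general distortions and obtain regret that decays as a power of $T$ under gap conditions. Their algorithms maximize over about $\varepsilon^{-(K-1)}$ grid points, where $\varepsilon$ is the mesh. Their computationally efficient variant simplifies the confidence bound but keeps the grid. This leaves open what a policy that runs in polynomial time can achieve.

**Contributions.** We (i) introduce the capacity $H(\varepsilon)$ of a distortion function and compute an $O(\varepsilon)$-optimal mixture in time $2^{O(H(\varepsilon))}$ times a polynomial; (ii) turn this planner into a polynomial-time policy that needs no gap information; and (iii) prove a nearly matching lower bound for every Hölder distortion that is neither piecewise convex nor piecewise concave. Table 1 lists special cases.

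**Table 1.** Regret of polynomial-time policies with $K=T^\theta$ arms, $0<\theta<1$. Unlimited computation gives $T^{-\Omega(1)}$ in every row. The entry $\Theta(f)$ means that $O(f)$ is attainable and, under Hypothesis 1, $o(f)$ is not.

| Distortion riskmetric | $h(u)$ | Regret |
|---|---|---|
| Gini deviation | $u(1-u)$ | $T^{-\Omega(1)}$ |
| Expected minimum of two draws | $u^2$ | $T^{-\Omega(1)}$ |
| Interquartile mean | $\min\{1,(2u-\frac12)_+\}$ | $T^{-\Omega(1)}$ |
| Expected median of three draws | $3u^2-2u^3$ | $\Theta(1/\log^2T)$ |
| Tversky–Kahneman, rational $\gamma\in(0,1)$ | $u^\gamma/(u^\gamma+(1-u)^\gamma)^{1/\gamma}$ | $\Theta(1/\log^2T)$ |
| Any $q$-Hölder distortion | | $O(1/\log^qT)$ |

**Key observations.** An interval on which $h$ falls below a chord discourages mixing, and so it can store a discrete choice. If it falls by $d$, it stores $\log_2(d/\varepsilon)$ bits at resolution $\varepsilon$. The capacity is the total number of such bits. A polynomial-time policy can enumerate $O(\log T)$ bits, and we show that it can do essentially no better. A smooth, strictly convex stretch of $h$ has capacity of order $\varepsilon^{-1/2}$, which explains the rate $1/\log^2T$.

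**Technical challenge of proving hardness for mixtures.** The function $h$ is fixed and need not be differentiable, and the feasible set is a simplex with no further constraints. Every constraint of the hard problem must therefore be imposed by $h$ itself, through monotone survival functions. We do this by finding parabolas that touch $h$ from above. Concave ones fix the weights of groups of arms. Convex ones, touching at two points, test whether two groups agree.

**Organization.** Section 2 sets up the model and defines the capacity. Section 3 describes the algorithms, and Section 4 states the guarantees. All proofs are in the appendices.

## 2 COMPUTATION-CENTRIC FRAMEWORK

**Bandit model.** Arm $i\in[K]$ generates independent rewards in $[0,1]$ with unknown survival function $S_i=1-F_i$. For $\alpha$ in the simplex $\Delta^{K-1}$, write
$$S_\alpha=\sum_i\alpha_iS_i,\qquad V(\alpha)=\int_0^1h(S_\alpha(x))\,dx .$$
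Logarithms are in base 2. Two intervals *overlap* if their interiors meet.

**Objective.** Let $\tau_T$ be the vector of pull counts of a policy $\pi$ after $T$ rounds. The regret of Tatlı et al. (2025a) is
$$\max_{\alpha}V(\alpha)-\mathbb E\,V(\tau_T/T).$$
We denote by $\mathfrak R^\pi(K,T)$ its supremum over instances with at most $K$ arms. A policy is *efficient* if it is a randomized algorithm that is given $K$ and $T$, reads binary digits of the rewards, and uses total time $(KT)^{O(1)}$.

**Assumptions.** Throughout, $h$ is fixed and satisfies $|h(u)-h(v)|\le L|u-v|^q$ for some $q\in(0,1]$. We also assume that for rational $u$, the value $h(u)$ can be computed within $\zeta$ in time polynomial in $1/\zeta$ and the length of $u$.

We call $h$ *piecewise convex* if $[0,1]$ splits into finitely many intervals on each of which $h$ is convex, and define *piecewise concave* likewise. If each piece may be either convex or concave, $h$ has *finitely many inflections*. We call $h$ *doubly curved* if it is $C^2$ with $h''>0$ on one interval and $C^2$ with $h''<0$ on another.

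Piecewise convex distortions are easy because they need few arms.

**Lemma 1 (Sparse optimal mixtures).** *If $h$ is piecewise convex with $r$ pieces, every instance has an optimal mixture of at most $r$ arms.*

For the remaining distortions, what matters is the failure of concavity. Let $\mathrm{ch}_{a,b}$ be the affine function that agrees with $h$ at $a$ and $b$, with $\mathrm{ch}_{a,a}(a)=h(a)$.

**Definition 1 (Defect).** The defect of a closed interval $J\subseteq[0,1]$ is
$$\mathrm{def}(J)=\max\{\mathrm{ch}_{a,b}(u)-h(u):\ a\le u\le b,\ a,b\in J\}.$$
It is the largest gap between $h$ and its concave envelope on $J$.

**Definition 2 (Capacity and floor).** The capacity of $h$ at resolution $\varepsilon$ is
$$H(\varepsilon)=\max\sum_j\Big\lfloor\log\frac{\mathrm{def}(J_j)}{\varepsilon}\Big\rfloor ,$$
where the maximum is over families, possibly empty, of non-overlapping intervals with defect at least $2\varepsilon$. The floor of $h$ is
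$$\phi(x)=\inf\{\varepsilon>0: H(\varepsilon)\le x\}.$$

The main lower bound uses the following hypothesis.

**Hypothesis 1 (Clique).** *There is no constant $a$ such that, for every fixed $\ell$, a bounded-error randomized algorithm decides in time $O(n^a)$ whether an $n$-vertex graph has an $\ell$-clique.*

It follows from the randomized exponential time hypothesis by the standard reduction (see Chen et al., 2006). One result uses a stronger assumption (Dinur, 2016; Manurangsi and Raghavendra, 2017).

**Hypothesis 2 (Gap-ETH).** *For some $\delta_0,\gamma_0>0$, no randomized $O(2^{\delta_0n})$-time algorithm distinguishes satisfiable 3-CNF formulas with $n$ clauses from those in which every assignment violates at least $\gamma_0n$ clauses.*

## 3 POLYNOMIAL-TIME ALGORITHMS

**Overview.** The planner guesses a coarse outline of the optimal survival function. Within a correct outline, $h$ is nearly concave on average, so a linear program finds the mixing coefficients. The number of outlines does not depend on $K$.

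### 3.1 Bracketed Planning

The input consists of finitely supported arms with rational data, an accuracy $\varepsilon$, and a budget $M$ that is a power of two.

**Discretization.** Take a uniform grid of mesh $\xi$ with $L\xi^q\le\varepsilon/4$. On it, compute a rational piecewise linear $\tilde h$ with $\|h-\tilde h\|_\infty\le\varepsilon/2$. Select *knots* from left to right, starting at $0$. The knot after $u$ is the first grid point $u'$ at which the defect of $\tilde h$ on $[u,u']$ reaches $3\varepsilon$, or $1$ if there is none.

**Brackets.** A *bracket* partitions the reward range $[0,1)$ into at most $3M$ dyadic intervals $I$. It assigns to each $I$ a closed interval $J_I$, possibly a point, whose endpoints are knots. Both endpoints of $J_I$ must be nonincreasing as $I$ moves to the right.

> **Algorithm 1: Bracketed planner**
> 1. Compute $\tilde h$ and the knots. Abort if there are more than $M+2$ knots.
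> 2. For each bracket, let $\tilde h_I$ be the concave envelope of $\tilde h$ on $J_I$, and solve
> $$\max_{\alpha\in\Delta^{K-1}}\ \sum_I\int_I\tilde h_I(S_\alpha(x))\,dx\quad\text{subject to}\quad S_\alpha(I)\subseteq J_I\ \text{ for all } I .$$
> 3. Among the solutions found, return one that maximizes $\int_0^1\tilde h(S_\alpha(x))\,dx$.

Each problem in step 2 is a linear program, because the $S_i$ are step functions and the $\tilde h_I$ are concave and piecewise linear.

### 3.2 Bracketed ETC for Mixtures

We place the planner inside an explore-then-commit (ETC) policy. Let $\rho=(K\log(2K)/T)^{1/3}$. If $\rho>1/2$, the policy plays arbitrarily.

> **Algorithm 2: B-ETC-M, with parameter $A\ge1$**
> 1. Pull each arm $\lceil\rho T/K\rceil$ times. Form the empirical distributions, reading rewards to precision $1/T$.
> 2. Let $M$ be the least power of two with $M\ge A\log T$. Run Algorithm 1 on the empirical instance for every power of two $\varepsilon\in[1/(2T),1]$.
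> 3. Evaluate the outputs on the empirical instance within $1/T$, and keep the best one, $\hat\alpha$.
> 4. Divide the remaining pulls in the proportions $\hat\alpha$, up to rounding.

**Discussion.** Since $2^{O(M)}=T^{O(A)}$, the policy is efficient for every fixed $A$. It needs neither the capacity nor any property of the instance.

## 4 REGRET ANALYSIS

**Theorem 1 (Planning, $\varepsilon$-dependent).** *Algorithm 1 runs in time $2^{O(M)}$ times a polynomial in $1/\varepsilon$ and the input length. If $H(\varepsilon)\le M$, its output is within $13\varepsilon$ of optimal.*

**Theorem 2 (Regret upper bound).** *There is a constant $C$, depending only on $h$, such that for all $A\ge1$, $K$, and $T\ge2$, B-ETC-M satisfies*
$$\mathfrak R^\pi(K,T)\le C\Big(\frac{K\log(2K)}{T}\Big)^{q/3}+26\,\phi(A\log T).$$
*With unlimited computation, the second term can be dropped. If $h$ is piecewise convex or piecewise concave, an efficient policy also attains the bound without the second term.*

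Our main result is that the second term is necessary for every other distortion.

**Theorem 3 (Regret lower bound).** *Assume Hypothesis 1, and let $h$ be neither piecewise convex nor piecewise concave. For every efficient policy $\pi$ and every $\theta>0$, there are $A,c>0$ such that, for infinitely many $T$,*
$$\mathfrak R^\pi(T^\theta,T)\ \ge\ c\,\frac{\phi(A\log T)}{\log\big(2/\phi(A\log T)\big)} .$$
*If $h$ has finitely many inflections, the denominator can be removed.*

For these distortions, $\phi(A\log T)=T^{-o(1)}$ (Appendix A). Hence, when $\theta<1$, the floor dominates the statistical term, and Theorems 2 and 3 determine the optimal efficient regret.

**Proof sketch.** Groups of arms propose the vertices and edges of a clique. Since $h$ is not piecewise convex, it has arbitrarily many intervals that reward mixing, and we use them to give the groups nearly equal weights. Vertex names are written with an error-correcting code into intervals of positive defect. Two groups that disagree push the mixture into a region where $h$ lies below its chord. An $n$-vertex graph needs $O(\log n)$ bits, so the construction works at every resolution where the capacity is a large multiple of $\log n$. The sampling proportions of a low-regret policy then reveal whether a clique exists.

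**Regret bounds for important cases.** Both corollaries assume Hypothesis 1.

**Corollary 1 (Polynomial regret).** *An efficient policy with regret $O(K^aT^{-\nu})$ for some $a,\nu>0$ exists if and only if $h$ is piecewise convex or piecewise concave.*

**Corollary 2 (S and inverse-S shapes).** *Let $h$ be doubly curved with finitely many inflections, and let $0<\theta<1$. Some efficient policy has $\mathfrak R^\pi(T^\theta,T)=O(1/\log^2T)$, and none has $\mathfrak R^\pi(T^\theta,T)=o(1/\log^2T)$.*

Intermediate rates occur as well. Appendix A gives a Lipschitz distortion whose rate is $2^{-\Theta(\sqrt{\log T})}$.

For doubly curved distortions, hardness needs very few arms.

**Theorem 4 (Logarithmically many arms).** *Let $h$ be doubly curved and let $\pi$ be efficient.*

1. *Under Hypothesis 2, there are $A,c>0$ with $\mathfrak R^\pi(A\log T,T)\ge c/\log^2T$ for infinitely many $T$.*
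2. *If $\pi$ has regret $O(K^aT^{-\nu})$ for some $a,\nu>0$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

This number of arms is nearly the smallest possible. If $K=o(\log T/\log\log T)$, a simplex grid of mesh $T^{-1/K}$ has polynomial size. Its error $O((KT^{-1/K})^q)$ is smaller than every power of $1/\log T$.

**Relevance to the existing literature.** Bounded rewards are sub-Gaussian, so the lower bounds apply to the model of Tatlı et al. (2025a). To our knowledge, they are the first computational lower bounds for it.

NP-hardness is known for rank-dependent utility in decision trees (Jeantet and Spanjaard, 2011), for sums of sigmoids under linear constraints (Udell and Boyd, 2013), and for certain robust bandits (Kosoy and Pathak, 2026). Those results use structured feasible sets or model classes, and they do not give an optimal rate for a fixed distortion. Brihaye et al. (2025) give an exponential-time algorithm for prospect-theoretic Markov decision processes. Our hard instances are planning problems with a single decision.

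Several tools come from other areas. Concave envelopes on boxes go back to Falk and Soland (1969), and our adaptive dyadic partition follows Birman and Solomjak (1967). Vertex and edge selection groups are a standard device (Fellows et al., 2009), as are codes for creating gaps in parameterized reductions (Karthik et al., 2019). Marx (2007) proved lower bounds on the accuracy dependence of geometric approximation schemes.

## 5 CONCLUDING REMARKS

For distortions that are neither piecewise convex nor piecewise concave, computation limits the regret long before sampling does. The capacity of the distortion measures this limit, and for standard inverse-S weights it gives $1/\log^2T$. The lower bounds are conditional and concern worst-case instances. We leave open whether the logarithmic denominator in Theorem 3 is needed when $h$ has infinitely many inflections, and how the floor changes for unbounded rewards.

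---

# Supplementary Material

Appendix A estimates the capacity and derives the corollaries. Appendices B and C prove Lemma 1 and the upper bounds. Appendix D contains three lemmas used in the reductions of Appendices E and F.

## A Specializing the Results to Distortion Riskmetrics

**Hölder distortions.** We have $\mathrm{def}(J)\le\min\{1,L|J|^q\}$. An interval $J$ contributes at most $(\mathrm{def}(J)/\varepsilon)^{1/q}\le(L/\varepsilon)^{1/q}|J|$ to the capacity. Hence $H(\varepsilon)\le(L/\varepsilon)^{1/q}$ and $\phi(x)\le Lx^{-q}$.

**Piecewise concave distortions.** Suppose there are $r$ pieces. An interval of positive defect has a breakpoint in its interior. Hence $H(\varepsilon)\le r\log(1/\varepsilon)$ for $\varepsilon\le1$, and $\phi(r\log T)\le1/T$.

**Other distortions.** A continuous function that is locally concave throughout an open interval is concave on its closure. So if $h$ is not piecewise concave, infinitely many points have no neighborhood on which $h$ is concave. For every $r$, there are then $r$ disjoint intervals with defect at least some $e_r>0$. This gives $H(\varepsilon)\ge r(\log(e_r/\varepsilon)-1)$, and therefore
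$$\phi(x)=2^{-o(x)}.\tag{1}$$
In the same way, if $h$ is not piecewise convex, there are arbitrarily many disjoint intervals on which it is not convex.

Corollary 1 follows from Theorem 2, from (1), and from Theorem 3 with $\theta=\nu/(2a)$.

**Finitely many inflections.** We claim that at most $O(e^{-1/2})$ non-overlapping intervals have defect at least $e\le1$. All but $O(1)$ of them lie within convex pieces.

Cut a convex piece of length $w$ at the distances $2^{-j}w$, $j\ge1$, from its two ends. Stop when the end segments are too short to have defect $e$. There are $O(\log(2/e))$ cuts, and at most that many intervals have a cut in their interior.

A segment $Z$ between consecutive cuts is at distance at least $|Z|$ from the ends of the piece. By convexity, the slopes of $h$ on $Z$ are at most $L|Z|^{q-1}$ in absolute value. The defect of $J\subseteq Z$ is at most $|J|$ times the increase of the slope inside $J$. By Cauchy–Schwarz, $Z$ contains at most $(2L|Z|^q/e)^{1/2}$ of our intervals. Summing this geometric series proves the claim.

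Summing the claim over $e=2\varepsilon,4\varepsilon,\dots$ gives $H(\varepsilon)=O(\varepsilon^{-1/2})$. Conversely, where $h''\ge\kappa>0$, every interval of length $4\sqrt{\varepsilon/\kappa}$ has defect at least $2\varepsilon$. Thus $\phi(x)=\Theta(x^{-2})$ under the assumptions of Corollary 2, which now follows from Theorems 2 and 3.

**Examples.** Corollary 2 clearly covers $3u^2-2u^3$. The Tversky–Kahneman function is a smooth function of $(u^\gamma,(1-u)^\gamma)$, so it is $\gamma$-Hölder. It is analytic on $(0,1)$, with $h''(u)\sim\gamma(\gamma-1)u^{\gamma-2}$ at $0$ and $h''(u)\sim(1-\gamma)(1-u)^{\gamma-2}$ at $1$. It is therefore doubly curved with finitely many inflections.

For an intermediate rate, let $h(u)=u(1-u)$ on $[\frac12,1]$, and let $h$ interpolate $u^2$ linearly between the points $2^{-j}$ on $[0,\frac12]$. For $j\ge2$, the intervals $[\frac34 2^{-j},\frac32 2^{-j}]$ have defect of order $4^{-j}$. In any non-overlapping family of intervals with positive defect, the $j$th from the right lies in $[0,2^{-j}]$ when $j\ge2$, so its defect is at most $4^{-j}$. Hence $H(\varepsilon)=\Theta(\log^2(1/\varepsilon))$ and $\phi(x)=2^{-\Theta(\sqrt x)}$.

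## B Proof of Lemma 1

Let $u_1,\dots,u_{r-1}\in(0,1)$ be the breakpoints, let $\alpha^\star$ be optimal, and put $x_j=\min\{x\ge0:S_{\alpha^\star}(x)\le u_j\}$. The polytope
$$P=\{\alpha\in\Delta^{K-1}: S_\alpha(x_j)\le u_j\le S_\alpha(x_j-)\ \text{for all } j\}$$
contains $\alpha^\star$. For fixed $x$, the value $S_\alpha(x)$ stays in one convex piece as $\alpha$ ranges over $P$. So $V$ is convex on $P$, and some vertex $\alpha$ is optimal.

Restricted to the support of $\alpha$, the tight constraints have rank equal to the size of that support. If both constraints with index $j$ are tight, no arm in the support has an atom at $x_j$, so the two restricted constraints coincide. Counting also $\sum_i\alpha_i=1$, the rank is at most $r$. ∎

## C Upper Bounds

### C.1 Proof of Theorem 1

**Running time.** There are $2^{O(M)}$ binary trees with at most $3M$ leaves. There are also $2^{O(M)}$ monotone sequences of at most $3M$ knots. So there are $2^{O(M)}$ brackets, and each gives a linear program of polynomial size.

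**Knots.** The defects of $h$ and $\tilde h$ differ by at most $\varepsilon$. Every interval between consecutive knots, except possibly the last, therefore has defect at least $2\varepsilon$. If $H(\varepsilon)\le M$, the algorithm does not abort.

Without its last grid step, each such interval has defect below $4\varepsilon$. Restoring the step adds at most $2L\xi^q\le\varepsilon$, because the affine map from the longer interval onto the shorter moves points by at most $\xi$. So consecutive knots span defect at most $5\varepsilon$.

**A good bracket.** Let $S=S_{\alpha^\star}$ for an optimal $\alpha^\star$. For a dyadic interval $I$, let $J(I)$ be the smallest interval with knot endpoints that contains $S(I)$. Starting from $[0,1)$, halve $I$ whenever $J(I)$ has a knot in its interior and
$$|I|\,\mathrm{def}(J(I))\ge2\varepsilon/M .$$
The process stops because defects are at most one.

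Call a halved interval *terminal* if neither of its halves is halved. Terminal intervals are disjoint. Suppose $I_1,I_2,I_3$ are terminal, in left-to-right order, and let $u$ be a knot interior to $J(I_2)$. By minimality, $S$ takes values on both sides of $u$ on $I_2$. Monotonicity gives $J(I_1)\subseteq[u,1]$ and $J(I_3)\subseteq[0,u]$. Hence the intervals $J(I)$ of the odd-numbered terminal intervals do not overlap, and neither do those of the even-numbered ones.

A terminal interval of length $2^{-l}/M$, with $l\ge0$, satisfies $\mathrm{def}(J(I))\ge2^{l+1}\varepsilon$. It is contained in exactly $l+1$ halved intervals of length at most $1/M$. Every halved interval contains a terminal one, so at most $2H(\varepsilon)\le2M$ halved intervals have length at most $1/M$. At most $M-1$ are longer.

The final partition thus has at most $3M$ intervals. With $J_I=J(I)$, it is a bracket for which $\alpha^\star$ is feasible, and
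$$\sum_I|I|\,\mathrm{def}(J_I)\le5\varepsilon+3M\cdot\frac{2\varepsilon}{M}=11\varepsilon .$$

**Accuracy.** Write $\tilde V(\alpha)=\int\tilde h(S_\alpha)$. On this bracket, the objective of the linear program lies between $\tilde V$ and $\tilde V+12\varepsilon$. The output therefore satisfies $\tilde V(\alpha)\ge\tilde V(\alpha^\star)-12\varepsilon$, and so $V(\alpha)\ge V(\alpha^\star)-13\varepsilon$. ∎

### C.2 Proof of Theorem 2

The bound is trivial if $\rho>1/2$. Otherwise, $n=\lceil\rho T/K\rceil$ satisfies $n\ge\log(2K)/\rho^2$ and $Kn\le2\rho T\le T$.

An empirical survival function of $n$ samples has uniform error above $y$ with probability at most $2e^{-2ny^2}$ (Massart, 1990). Reading rewards to precision $1/T$ adds at most $1/T$ in $L^1$. A union bound therefore gives $\mathbb E\max_i\|\hat S_i-S_i\|_1=O(\rho)$. By Hölder continuity and Jensen's inequality, the empirical objective $\hat V$ satisfies
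$$\mathbb E\sup_\alpha|\hat V(\alpha)-V(\alpha)|=O(\rho^q).$$

One of the values of $\varepsilon$ tried satisfies $\phi(A\log T)<\varepsilon\le2\max\{\phi(A\log T),1/T\}$. For it, $H(\varepsilon)\le M$. By Theorem 1, $\hat\alpha$ maximizes $\hat V$ within $26\phi(A\log T)+O(1/T)$. Finally,
$$\|\tau_T/T-\hat\alpha\|_1\le(2Kn+K)/T\le6\rho,$$
which costs at most $L(6\rho)^q$. Adding the errors proves the bound.

With unlimited time, maximize $\hat V$ on a sufficiently fine grid. If $h$ has $r$ concave pieces, take $A=r$ and use Appendix A. If it has $r$ convex pieces, enumerate the mixtures of at most $r$ arms whose weights are multiples of $1/T$. This takes polynomial time and, by Lemma 1, loses at most $L(r/T)^q$. ∎

## D Auxiliary Lemmas

In Appendices D and E, multiplicative constants may depend on the fixed intervals and on the clique size. The degrees of the polynomials in the running times do not.

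### D.1 Touching Parabolas

**Lemma 2 (Anchors).** *Suppose $h$ is not convex on $J$. There are rational constants $\sigma,\mu>0$ and $\lambda_0\ne0$ with the following property. Given $\zeta>0$, one can find in time $\mathrm{poly}(1/\zeta)$ rationals $p,\lambda$ with $[p-\sigma,p+\sigma]\subseteq J$, $|\lambda-\lambda_0|\le|\lambda_0|/2$, and*
$$h(p+t)\le h(p)+\lambda t-\mu t^2+\zeta\qquad(|t|\le\sigma).\tag{2}$$

*Proof.* There are rationals $a<b$ in $J$ such that $h>\mathrm{ch}_{a,b}$ somewhere between them. Choose $\lambda_0\ne0$ close to the slope of this chord, and then a small $\mu\le|\lambda_0|/4$. The maximum of $f(u)=h(u)-\lambda_0u+\mu u^2$ on $[a,b]$ then exceeds both $f(a)$ and $f(b)$.

All sufficiently accurate maximizers of $f$ lie at distance at least some $\sigma>0$ from $a$ and $b$. Grid search finds such a point $p$ with error at most $\zeta$. The inequality $f(p+t)\le f(p)+\zeta$ is (2) with $\lambda=\lambda_0-2\mu p$. ∎

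A triple $(I,a,b)$ with $a<b$ in an interval $I$ is a *well of depth $d$* if
$$h(u)\le \mathrm{ch}_{a,b}(u)-d\,t(1-t)\quad\text{for all }u\in I,\qquad\text{where } t=\frac{u-a}{b-a}.\tag{3}$$
The inequality is required outside $[a,b]$ too. At the midpoint of $[a,b]$, it gives $d\le4\min\{1,L(b-a)^q\}$.

**Lemma 3 (Wells).** *Let $\mathrm{def}(J)\ge e>0$ and $k\ge2$. There is a well with $I\subseteq J$, $|I|\ge k(b-a)$, and depth at least $c\,e/(k^2\log(2/e))$, where $c>0$ depends only on $L$ and $q$. If $h$ is convex on $J$, the depth can be taken at least $e/(4k^2)$.*

*Proof.* Write $f_\kappa(u)=h(u)-\kappa u^2$.

*Step 1: a well with $I=[a,b]$.* Fix a point $u$ at which the defect of $J$ is attained, and set
$$\psi(\kappa)=\max_{a\le u\le b,\ a,b\in J}\big\{\mathrm{ch}_{a,b}(u)-h(u)-\kappa(u-a)(b-u)\big\}.$$
This is the gap at $u$ between $f_\kappa$ and its concave envelope on $J$. Since $(u-a)(b-u)\le1/4$, we have $\psi(e)\ge3e/4$.

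With $x=\min\{u-a,b-u\}$, Hölder continuity bounds the expression in braces by $\min\{1,2Lx^q\}-\kappa x^2$. Hence $\psi(\kappa)\le e/4$ once $\kappa\ge(8L/e)^{2/q}$. Only $O(\log(2/e))$ doublings separate these two values of $\kappa$. So some $\kappa_0$ satisfies
$$\psi(\kappa_0)-\psi(2\kappa_0)\ge c'e/\log(2/e).$$

Let $(a_0,b_0)$ attain $\psi(\kappa_0)$. Using the same pair for $\psi(2\kappa_0)$ shows that $\kappa_0(u-a_0)(b_0-u)\ge c'e/\log(2/e)$. In particular, $u$ is interior to $I=[a_0,b_0]$. The concave envelope of $f_{\kappa_0}$ is at least the chord of $f_{\kappa_0}$ over $I$, and equals it at $u$. The two therefore agree on $I$. Thus $(I,a_0,b_0)$ is a well of depth $\kappa_0|I|^2\ge c'e/\log(2/e)$.

If $h$ is convex on $J$, let $I=[a_0,b_0]$ attain the defect instead. On $I$, the function $\mathrm{ch}_{a_0,b_0}-h$ is concave, vanishes at the ends, and reaches $e$. It is therefore at least $e\,t(1-t)$, and we take $\kappa_0=e/|I|^2$.

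*Step 2: narrowing.* Call $(a,b)$ a *$\kappa$-pair* if the line through the graph of $f_\kappa$ at $a$ and $b$ lies above $f_\kappa$ on all of $I$. This says exactly that $(I,a,b)$ is a well of depth $\kappa(b-a)^2$.

Consider the triples $(\kappa,a,b)$ in which $\kappa\ge\kappa_0$ and $(a,b)$ is a $\kappa$-pair of length at least $|I|/(2k)$. They form a nonempty compact set. Take the largest $\kappa$, and then the shortest pair. It suffices to show that $b-a\le|I|/k$, since the depth is at least $\kappa_0|I|^2/(4k^2)$.

Suppose $b-a>|I|/k$. The line does not touch $f_\kappa$ strictly between $a$ and $b$, since a contact would give a shorter admissible pair. So the concave envelope of $f_\kappa$ on $I$ exceeds $f_\kappa$ by a positive margin on the closed middle half of $[a,b]$. The same holds for $f_{\kappa'}$ when $\kappa'>\kappa$ is close enough.

The envelope of $f_{\kappa'}$ is affine on each component of the open set where it exceeds $f_{\kappa'}$. The component containing that middle half therefore gives a $\kappa'$-pair longer than $|I|/(2k)$. This contradicts the choice of $\kappa$. ∎

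### D.2 From Policies to Decision Procedures

A *design* with $K$ arms is a finite list of steps. Each step has a rational length, a rational value in $[0,1]$ for every arm, and an affine function called its *line*. The lengths sum to at most one, and each arm's values are nonincreasing along the list. Laying the steps end to end, followed by zero, defines $K$ survival functions. Define
$$G(\alpha)=\sum_{\text{steps}}\text{length}\times(h-\text{line})\big(\text{value of }S_\alpha\text{ on the step}\big).$$

The design *avoids* an interval $J_0$ if all values on an initial part of the list are at least $\max J_0$, and all others are at most $\min J_0$. It is *$B$-bounded* if each line is at most $B$ in absolute value at the values on its step. We require that these numbers can be computed within $\zeta$ in time polynomial in $1/\zeta$ and the size of the design.

**Lemma 4 (Testing with a policy).** *Fix $B$ and an interval $J_0$ on which $h$ is not convex. There are a constant $c_0>0$ and a randomized test with the following properties. Its input is a $B$-bounded design avoiding $J_0$, a rational $\Gamma\in(0,1)$, and a horizon $T$. It uses $\mathrm{poly}(1/\Gamma)$ runs of $\pi$, and additional time polynomial in $T$, $1/\Gamma$, and the input length.*

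1. *If $\max G\le-\Gamma$, it always rejects.*
2. *If $\max G\ge0$ and $\mathfrak R^\pi(K,T)\le c_0\Gamma$, it accepts with probability at least $2/3$.*

*Proof.* We have $G(\alpha)=V(\alpha)-\langle g,\alpha\rangle$ for some $g\in[-B,B]^K$. Put $\Gamma'=\Gamma/20$. Compute a rational $\tilde g\in[-B,B]^K$ within $\Gamma'$ of $g$ in every coordinate, and let $\tilde G=V-\langle\tilde g,\cdot\rangle$.

We realize the linear term by one extra step. Take $\sigma,\lambda_0$ from Lemma 2 for $J_0$, and fix a rational $\omega\in(0,1/2]$ with $8\omega B\le\sigma|\lambda_0|$. Compute $p,\lambda$ with $\zeta=\omega\Gamma'$. For $z\in[-B,B]$, multiply all lengths by $\omega$, and insert between the two parts of the list a step of length $1/2$ with values
$$p+2\omega(z-\tilde g_i)/\lambda\ \in\ [p-\sigma,p+\sigma].$$
This gives a $K$-armed instance with objective
$$V_z(\alpha)=\omega V(\alpha)+\tfrac12h\Big(p+\frac{2\omega(z-\langle\tilde g,\alpha\rangle)}{\lambda}\Big).$$

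Set $W_z=(V_z-h(p)/2)/\omega-z$. By (2), $W_z\le\tilde G+\Gamma'$ everywhere. By Hölder continuity, $W_z(\alpha)\ge\tilde G(\alpha)-\Gamma'$ whenever $|z-\langle\tilde g,\alpha\rangle|\le c\,\Gamma^{1/q}$, for a small constant $c$.

The test simulates $\pi$ for every $z$ in a grid of that mesh. For each run, it evaluates $G(\tau_T/T)$ within $\Gamma/4$. It accepts if some evaluation is at least $-\Gamma/2$. Part 1 is immediate.

For part 2, let $G(\alpha^\circ)\ge0$, and take the grid point $z$ nearest to $\langle\tilde g,\alpha^\circ\rangle$. Then $\max W_z\ge-2\Gamma'$. With $c_0=\omega/80$, Markov's inequality gives $W_z(\tau_T/T)\ge-3\Gamma'$ with probability at least $3/4$. In that event, $G(\tau_T/T)\ge-5\Gamma'=-\Gamma/4$. Rewards can be sampled with fair coins in polynomial time, with total variation error at most $1/12$ per run. ∎

## E Proof of Theorem 3

Suppose the conclusion fails for some $\pi$ and $\theta$. Then, for all $A,c>0$, the reverse inequality holds for every large $T$. Fix $\ell\ge3$. We decide $\ell$-clique in polynomial time, with a degree that does not depend on $\ell$. We may assume that the graph has an edge and that its number of vertices $n$ is large.

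### E.1 Arms and Codes

There are $k=\ell+\binom\ell2$ groups of arms. For each position in $[\ell]$, a *vertex group* has one arm per vertex. For each pair of positions, an *edge group* has one arm per ordered pair of adjacent vertices. Thus $K\le kn^2$.

A *link* consists of a vertex group and an edge group that involves the same position. There are $m=\ell(\ell-1)$ links. Each arm in either group of a link names a vertex for that position. An $\ell$-clique exists exactly when one can choose an arm from every group so that the names agree on every link.

Encode the vertices by binary words of length $s=6\lceil\log n\rceil$ at pairwise Hamming distance at least $s/4$. A Hamming ball of radius $s/4$ has at most $2^{0.82s}$ points, so greedy selection finds $n$ such words in polynomial time.

### E.2 Finding the Wells

Fix $2(k+1)$ disjoint rational intervals on which $h$ is not convex. Divide them into two *anchor sets* of size $k+1$.

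Let $\varepsilon\in[1/n,\varepsilon_0]$ be a power of two, where $\varepsilon_0$ is a small constant. Let $\delta$ be the largest power of two below $c_1\varepsilon/\log(2/\varepsilon)$, for a small constant $c_1\le1$. If $h$ has finitely many inflections, use $c_1\varepsilon$ instead. Put $\zeta=\delta/(128m)$.

An *approximate well carrying $\beta$ bits*, for an integer $\beta$, is a rational tuple $(I,a,b,d)$ that satisfies (3) up to an additive $\zeta$, with $a<b$ in $I$ and
$$|I|\ge k(b-a)/2,\qquad 1\le\beta\le\tfrac13\log(1/\varepsilon),\qquad 2^\beta\delta\le d\le4 .$$
A *layout* consists of one anchor set and approximate wells carrying at least $2ms$ bits in total, such that none of these intervals overlap.

**Claim.** *There is a constant $A$ such that, if $H(\varepsilon)\ge A\log n$, a layout can be found in polynomial time.*

*Existence.* Take a family attaining $H(\varepsilon)$. Each member contributes at most $\log(1/\varepsilon)\le\log n$ bits. Discard the $O(k)$ members whose interiors contain an endpoint of an anchor interval. If $h$ has finitely many inflections, also discard the $O(1)$ members not contained in one piece, so that $h$ is convex on the rest.

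Each remaining member overlaps at most one anchor set. For one of the two sets, the members that do not overlap it carry at least half the remaining bits. Capping each contribution at $\lfloor\frac13\log(1/\varepsilon)\rfloor$ loses a factor of at most four. For large $A$, at least $2ms$ bits survive. By Lemma 3, a member carrying $\beta$ bits contains an exact well with $|I|\ge k(b-a)$ and depth at least $2^\beta\delta$, provided $c_1$ is small.

*Computation.* Such a well has $b-a\ge(\delta/4L)^{1/q}$. Round $I$ and $[a,b]$ inward, and $d$ downward, to a dyadic grid of mesh $\xi$. The right side of (3) changes by at most $\mathrm{poly}(1/\delta)\,\xi^q$. For $\xi$ polynomially small in $\zeta$, the rounded tuple is an approximate well with error at most $\zeta/3$.

There are polynomially many tuples on this grid. By checking (3) on a finer grid, we can accept all tuples with error at most $\zeta/3$ while accepting only tuples with error at most $\zeta$. For each anchor set, weighted interval scheduling finds a non-overlapping family of accepted tuples that does not overlap the set and carries the most bits. This proves the claim.

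Given a layout, assign wells to each link until they carry at least $s$ bits. Each well carries at most $s$ bits, so each link consumes fewer than $2s$. Lower the last count so that each link has exactly $s$ bits, and discard unused wells. Divide the $s$ code positions among the wells of each link, giving $\beta_j$ positions to well $j$. Then $\sum_j\beta_j=ms$.

### E.3 The Design

Let $J_0,\dots,J_k$ be the anchor set. The design has one block of steps for each of $J_1,\dots,J_k$ and one for each well. The blocks are listed in decreasing order of their intervals.

**Anchor blocks.** Apply Lemma 2 to each $J_r$, $r\in[k]$, to obtain $p_r,\lambda_r$, with common constants $\sigma,\mu$. Block $r$ is one step of length $1/(2k)$. Its line is $h(p_r)+\lambda_r(u-p_r)$, and arm $i$ has value
$$p_r+\sigma\big(\mathbf 1\{i\text{ is in group }r\}-1/k\big).$$

**Well blocks.** Choose $[u_j^-,u_j^+]\subseteq I_j$ that contains $[a_j,b_j]$ and has length $k(b_j-a_j)/2$. Define $v_j$ by the equivalent equations
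$$\tfrac2ku_j^-+(1-\tfrac2k)v_j=a_j,\qquad \tfrac2ku_j^++(1-\tfrac2k)v_j=b_j .$$
They imply $u_j^-\le v_j\le u_j^+$. Block $j$ has $2^{\beta_j}-1$ steps. Each has length $\beta_j\delta/(2ms\,d_j)$ and line $\mathrm{ch}_{a_j,b_j}$.

Consider an arm in one of the two groups of the link that owns well $j$. Read the $\beta_j$ assigned bits of its named vertex's codeword as an integer $y_j$. The arm has value $u_j^+$ on the first $y_j$ steps and $u_j^-$ on the rest. Every other arm has value $v_j$ throughout the block.

The well blocks have total length at most $\sum_j\beta_j/(2ms)=1/2$, and each arm's values are nonincreasing. So this is a design of polynomial size. It avoids $J_0$ and is $B$-bounded for a constant $B$.

### E.4 The Gap

**A clique exists.** Give weight $1/k$ to each of $k$ agreeing arms. The mixture equals $p_r$ on anchor block $r$, and $a_j$ or $b_j$ on every step of well block $j$. Hence $G=0$.

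**No clique exists.** Let $\alpha$ be any mixture, with group weights $w_r$, and put $\eta=\sum_r|w_r-1/k|$. Let $t_{jl}$ be the coordinate $t$ in (3) of the mixture's value on step $l$ of block $j$. By (2), (3), and Cauchy–Schwarz,
$$G(\alpha)\le\zeta-\frac{\mu\sigma^2}{2k^2}\eta^2-\frac{\delta}{2ms}\sum_j\beta_j\sum_lt_{jl}(1-t_{jl}).\tag{4}$$

Let $\bar\alpha$ give each group weight $1/k$ and keep the proportions within groups, choosing them arbitrarily where $w_r=0$. Then $\|\alpha-\bar\alpha\|_1=\eta$. Denote its coordinates by $\bar t_{jl}$. On each step, all arms have coordinates in one interval of length $k/2$ that contains $[0,1]$. So $|t-\bar t|\le k\eta/2$ and $|1-t-\bar t|\le k/2$, which gives
$$t_{jl}(1-t_{jl})\ge\bar t_{jl}(1-\bar t_{jl})-k^2\eta/4 .\tag{5}$$

Draw one arm from each group, independently, according to these proportions. Let $y_j,y_j'$ be the integers of the two arms drawn for the link of well $j$. With $P=\mathbb P(y_j\ge l)$ and $P'=\mathbb P(y_j'\ge l)$, we have $\bar t_{jl}=(P+P')/2$. Therefore
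$$\bar t_{jl}(1-\bar t_{jl})\ge\tfrac14\big[P(1-P')+P'(1-P)\big].$$
Summing over $l$ gives at least $\frac14\mathbb E|y_j-y_j'|\ge\frac14\mathbb P(y_j\ne y_j')$.

Every draw has a link with different names, whose codewords differ in at least $s/4$ positions. Thus $\sum_j\beta_j\mathbf 1\{y_j\ne y_j'\}\ge s/4$ for every draw, and
$$\sum_j\beta_j\sum_l\bar t_{jl}(1-\bar t_{jl})\ge s/16 .\tag{6}$$

Each well block has at most $\varepsilon^{-1/3}\le\delta^{-1/3}$ steps. Combining (4)–(6) and maximizing over $\eta$,
$$G(\alpha)\le\zeta-\frac{\delta}{32m}+k^2\delta^{2/3}\eta-\frac{\mu\sigma^2}{2k^2}\eta^2\le-\frac{3\delta}{128m}+\frac{k^6\delta^{4/3}}{2\mu\sigma^2}.$$
If $\varepsilon_0$ is small enough, this is at most $-\Gamma$, where $\Gamma=\delta/(64m)$.

### E.5 Conclusion

Set $T=n^{\lceil3/\theta\rceil}$, so that $K\le T^\theta$. For every power of two $\varepsilon\in[1/n,\varepsilon_0]$, search for a layout. Whenever one is found, run the test of Lemma 4 on its design. Accept if any test accepts. A graph without an $\ell$-clique is always rejected.

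Now suppose a clique exists. With $A$ from the claim, take the power of two $\varepsilon$ satisfying
$$\tfrac12\phi(A\log T)\le\varepsilon<\phi(A\log T).$$
By (1) and $\phi(x)\to0$, it lies in $[1/n,\varepsilon_0]$ for large $n$. Also $H(\varepsilon)>A\log T\ge A\log n$, so a layout is found. Its $\Gamma$ is at least a constant times the expression in Theorem 3. Our supposition therefore gives $\mathfrak R^\pi(K,T)\le c_0\Gamma$ for large $n$, and the test accepts with probability at least $2/3$.

The running time is polynomial in $n$, with a degree that depends only on $h$, $\pi$, and $\theta$. This contradicts Hypothesis 1. ∎

## F Proof of Theorem 4

### F.1 A System of Equations

Start from a gap 3-CNF instance with $n$ clauses. By Papadimitriou and Yannakakis (1991), we may assume that each variable occurs a bounded number of times, at the cost of constant factors in size and gap.

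Introduce a Boolean unknown $y_v$ for each variable $v$. Introduce also $y_{C,\chi}$ for each clause $C$ and each satisfying assignment $\chi$ of its variables. Impose
$$\sum_\chi y_{C,\chi}=1,\qquad y_v+\sum_{\chi:\chi(v)=0}y_{C,\chi}=1\quad(v\text{ occurring in }C).$$
If all equations of $C$ hold, the assignment $(y_v)$ satisfies $C$. We obtain $N=\Theta(n)$ unknowns, which we number $1,\dots,N$. Each equation sets a sum of at most seven unknowns to one. Either the system has a Boolean solution, or every Boolean assignment violates at least $\gamma N$ equations, for a constant $\gamma>0$.

List the sets $e_1=\{1\},\dots,e_N=\{N\}$, followed by the sets $e_{N+1},\dots,e_M$ of unknowns in the equations. Each unknown lies in at most a constant number $R$ of these sets, so $M\le RN$.

### F.2 The Design

Use $K=2N$ arms $(v,0)$ and $(v,1)$. For a mixture $\alpha$, define the linear forms
$$w_v=N(\alpha_{v,0}+\alpha_{v,1}),\qquad y_v=N\alpha_{v,1},$$
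$$P_j=\sum_{i<j}\sum_{v\in e_i}w_v,\qquad Q_j=P_j+\sum_{v\in e_j}y_v .$$
For every mixture, including every single arm,
$$0=P_1\le Q_1\le P_2\le\dots\le P_M\le Q_M\le RN.\tag{7}$$
Set targets $P_j^\circ=\sum_{i<j}|e_i|$ for all $j$, and $Q_j^\circ=P_j^\circ+1$ for $j>N$.

Fix three disjoint rational intervals inside the regions where $h$ is $C^2$:

- $[u_+,u_++\sigma]$, on which $2\kappa\le h''\le4\kappa$ for some $\kappa>0$;
- $[u_-,u_-+\sigma]$, on which $h''\le-2\mu$ for some $\mu>0$;
- $J_0$, on which $h$ is strictly concave.

Put $\varsigma=\sigma/(RN)$, and let $\omega'\le1$ be a small rational constant. There are two kinds of steps.

- Each $Q_v$ with $v\le N$ gives a step of length $\omega'/(4RN)$ and value $u_++\varsigma Q_v$. Its line is the chord of $h$ through $u_++\varsigma(v-1)$ and $u_++\varsigma v$.
- Every other form $Z$ in (7) gives a step of length $1/(4RN)$ and value $u_-+\varsigma Z$. Its line is the tangent to $h$ at $u_-+\varsigma Z^\circ$.

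By (7), the steps can be listed so that every arm's values are nonincreasing. Their total length is at most $3/4$. The design avoids $J_0$ and is $B$-bounded for a constant $B$. Its tangents can be approximated by finite differences, since $h''$ is bounded on these intervals.

### F.3 The Gap

Given a Boolean solution, put weight $1/N$ on each of the corresponding arms. Every form with a target attains it, and $Q_v\in\{v-1,v\}$ for $v\le N$. Hence $G=0$.

In the other case, take any mixture. Let $E=\sum_Z(Z-Z^\circ)^2$, summed over the forms with targets, and let $\Delta_j=P_j-P_j^\circ$. For $v\le N$, put
$$t_v=Q_v-(v-1)=y_v+\Delta_v,\qquad r_v=\mathrm{dist}(t_v,\{0,1\}),\qquad o_v=\mathrm{dist}(t_v,[0,1]).$$

On the step of $Q_v$, the difference between $h$ and the chord is $-\frac12h''(\xi)\varsigma^2t_v(1-t_v)$ for some $\xi\in[u_+,u_++\sigma]$. This is at most $-\kappa\varsigma^2r_v^2$ if $t_v\in[0,1]$. Otherwise $r_v=o_v$, and it is at most $2\kappa\varsigma^2o_v(1+o_v)$. Therefore
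$$G\le-\frac{\varsigma^2}{4RN}\Big[\mu E+\omega'\kappa\sum_v\big(r_v^2-2o_v-3o_v^2\big)\Big].\tag{8}$$
By (7), $\Delta_v\le t_v\le1+\Delta_{v+1}$, so $\sum_vo_v^2\le2E$.

Round each $t_v$ to the nearest $\hat y_v\in\{0,1\}$. If $\hat y$ violates equation $j$, then
$$1\le\sum_{v\in e_j}(r_v+|\Delta_v|)+|Q_j-Q_j^\circ|+|\Delta_j| .$$
The right side has at most 16 terms, so their squares sum to at least $1/16$. Summing over the violated equations gives
$$\gamma N/16\le R\sum_vr_v^2+2RE .$$

Put $\gamma'=\gamma/(32R)$ and use $2o_v\le\gamma'+o_v^2/\gamma'$. Then
$$\sum_v\big(r_v^2-2o_v-3o_v^2\big)\ge\gamma'N-(8+2/\gamma')E .$$
Choose $\omega'$ with $\omega'\kappa(8+2/\gamma')\le\mu$. Now (8) gives
$$G\le-\frac{\varsigma^2\omega'\kappa\gamma'}{4R}=-\Omega(K^{-2}).$$

### F.4 Conclusion

By Lemma 4, there is a constant $c>0$ with the following property. Whenever $\mathfrak R^\pi(K,T)\le c/K^2$, the gap instance can be decided in randomized time $\mathrm{poly}(K,T)$. Here $K=\Theta(n)$.

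For part 1, take $T=2^{\lceil\delta'n\rceil}$, with $\delta'>0$ so small that this running time is $O(2^{\delta_0n})$. Then $K\le A\log T$ for a constant $A$. If $\mathfrak R^\pi(A\log T,T)\le c/(A\log T)^2$ held for all large $T$, Hypothesis 2 would fail.

For part 2, a horizon polynomial in $K$ makes the regret at most $c/K^2$. The gap problem is NP-hard for some constant gap by the PCP theorem (Arora et al., 1998). Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
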